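# A One-Identity Proof of the Guarantees for Aggregation Involvement Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aggregation Involvement Maximization (AIM) selects the nodes to label for a graph neural network without consulting a model or any labels. Its main theoretical result is that the problem is NP-hard while its objective is monotone and submodular, so that greedy selection achieves the ratio $1-1/e$. The existing proof of the last two properties takes five lemmas and two separate decompositions of the node set. In this paper, we replace that argument with one identity. The subtraction formula for $\tanh$ writes the gain of each node as a product of two factors, both nonnegative and both non-increasing as seeds are added. Monotonicity and submodularity follow together, without concavity, submodularity of coverage functions, or a composition theorem. NP-hardness also becomes immediate, since the objective equals the number of nodes exactly when the seeds dominate the graph.

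## 1 INTRODUCTION

Active learning for graph neural networks asks which few nodes are worth labelling. The paper *Cost-effective Data Labelling for Graph Neural Networks* [1] answers with an objective $Q$, in which a node close to a seed scores 1 and every other node earns partial credit from its neighbors. Theorems 1–3 of that paper state that maximizing $Q$ is NP-hard and that $Q$ is monotone and submodular.

The analysis has to handle three effects. First, the neighborhoods of different seeds overlap. Second, partial credit is a nonlinear function of similarity. Third, a new seed can move a node from partial to full credit, which changes the index set of the sum defining $Q$. In [1], four lemmas handle the first effect, a concavity lemma handles the second, and a comparison of sums over different partitions handles the third.

**Our objective** is to handle all three in one step. Let $q_v(A)\in[0,1]$ be the score of node $v$ when the nodes of $A$ have full credit. We observe that

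$$q_v(C)-q_v(A)=q_v(C\setminus A)\,\bigl(1-q_v(A)\,q_v(C)\bigr)\qquad\text{whenever }A\subseteq C.$$

When a seed is added, the first factor measures what is newly reached and the second discounts it for saturation. Having more seeds beforehand can only reduce either factor. Our contributions are as follows:

- We prove monotonicity and submodularity from this identity, for all three versions of the objective in [1]. The proof is a few lines long and uses no auxiliary lemma (Appendix A).
- We prove NP-hardness without modifying the input graph and without switching off partial credit (Section 4.2).
- We show that nonnegativity of similarities, which [1] uses tacitly and we state explicitly, cannot be dropped (Appendix B.2).

## 2 RELATED WORK

**Submodular selection on graphs.** The greedy guarantee is due to Nemhauser, Wolsey and Fisher [8], and lazy evaluation of gains appears in [5, 7]. Grain [12] applies submodular maximization to direct and indirect influence in graph neural networks. The AIM problem and the theorems reproved here come from [1], whose proof also accounts for the objective node by node. Shahverdikondori et al. [9] study general sums of neighborhood functions and, in their budgeted variant, assume that each summand is monotone and submodular. For AIM, that is the property to be proved.

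**General criteria for submodularity.** A concave function of a nonnegative modular function is submodular [2, 10], as is a non-decreasing concave function of a monotone submodular function [6]. These rules give the standard way to shorten the proof in [1] (see Section 5). Closest in spirit to our argument is the work of Struk and Stupňanová [11], who show that a fuzzy measure decomposable with respect to a 1-Lipschitz t-conorm is submodular. Our identity is a rearrangement of the fact that $q_v$ combines over disjoint sets by the Einstein sum $(x+y)/(1+xy)$, which is such a t-conorm and is the classical addition law of $\tanh$.

We know of no published proof for the AIM objective other than that of [1]. We claim no new criterion for submodularity, and we use none of those above. Our contribution is the factorization of the AIM gain, which makes them unnecessary.

## 3 PRELIMINARY AND PROBLEM DEFINITION

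We keep the notation of [1]. Let $G=(V,E)$ be a finite graph. Write $\delta_k(s)$ for the set of nodes at distance at most $k$ from $s$, and $\delta_k(S)=\bigcup_{s\in S}\delta_k(s)$. The nodes of $\delta_k(S)$ are *directly involved*. The examples in [1] leave $s$ out of $\delta_k(s)$, and we cover that convention as well.

**Indirect involvement.** Each node $v$ has a set $\mathcal H(v)\subseteq V$, usually its neighbors, with similarities $sim_v(r)\ge0$ for $r\in\mathcal H(v)$. Put

$$SIM_v(S)=\sum_{r\in\delta_k(S)\cap\mathcal H(v)}sim_v(r),\qquad I_v(z)=\frac{2}{1+e^{-c_vz}}-1=\tanh\frac{c_vz}{2},$$

where $c_v\in[0,\infty)$ does not depend on $S$.

Equations 4, 5 and 6 of [1] take $c_v=1$, $1/DU_v$ and $NF_v/DU_v$, where $DU_v$ and $NF_v$ are that paper's uniformity and normalization constants. For a threshold $t\in[0,1)$, the last choice works out to

$$c_v=\frac{2\operatorname{artanh}t}{\sum_{r\in\mathcal H(v)}sim_v(r)}.\tag{1}$$

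We allow arbitrary $c_v\in[0,\infty)$. This includes all three choices, with any such value used where a denominator vanishes.

**The sign of similarities.** The condition $sim_v(r)\ge0$ is what Lemmas 3 and 4 of [1] use when they infer that a sum grows with its index set. It holds for the distance-based similarity of [1] and for the cosine similarity of nonnegative features.

**Definition 1 (AIM [1]).** *Given $V_{train}\subseteq V$ and a budget $B$, find a set $S\subseteq V_{train}$ with $|S|\le B$ that maximizes*

$$Q(S)=|\delta_k(S)|+\sum_{v\in V\setminus\delta_k(S)}I_v(SIM_v(S)).$$

We write $Q_\triangle(u|S)=Q(S\cup\{u\})-Q(S)$ for the marginal gain.

## 4 AGGREGATION INVOLVEMENT MAXIMIZATION

We first give each node a single score (Section 4.1), then present the theorems (Section 4.2), and finally derive the greedy guarantee (Section 4.3).

### 4.1 From Two Kinds of Involvement to One Score

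For $v\in V$ and $A\subseteq V$, define

$$w_v(A)=\frac{c_v}{2}\sum_{r\in A\cap\mathcal H(v)}sim_v(r),\qquad q_v(A)=\begin{cases}1,&v\in A,\\ \tanh w_v(A),&v\notin A.\end{cases}$$

Definition 1 then reads

$$Q(S)=\sum_{v\in V}q_v(\delta_k(S)).\tag{2}$$

### 4.2 Theoretical Analysis

The theorems are numbered as in [1].

**THEOREM 1.** *Solving AIM exactly is NP-hard, even on undirected graphs with $k=1$, and for every fixed threshold $t\in[0,1)$.*

PROOF. We reduce from the following NP-complete problem [3, Problem GT2].

**Definition 2 (Dominating Set).** *Given an undirected graph $G=(V,E)$ and an integer $B$, decide whether some $S\subseteq V$ with $|S|\le B$ satisfies $\delta_1(S)=V$.*

Keep $G$ and $B$, take $k=1$ and $V_{train}=V$, and give all nodes the same nonzero feature. Since $\tanh<1$, Equation 2 gives $Q(S)\le|V|$, with equality exactly when $\delta_1(S)=V$. Hence an optimal seed set dominates $G$ if and only if some set of at most $B$ nodes does. □

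Appendix B.1 extends Theorem 1 to every fixed $k\ge1$ and to the convention $s\notin\delta_k(s)$. The next two theorems hold for every $k$ and under both conventions. Their joint proof is in Appendix A.

**THEOREM 2 (Monotonicity).** *If $S_1\subseteq S_2\subseteq V$, then $Q(S_1)\le Q(S_2)$.*

**THEOREM 3 (Submodularity).** *If $S_1\subseteq S_2\subseteq V$ and $u\in V\setminus S_2$, then $Q_\triangle(u|S_1)\ge Q_\triangle(u|S_2)$.*

### 4.3 The Solution

Let $1\le B\le|V_{train}|$. Greedy selection starts from $S_0=\emptyset$ and forms $S_{i+1}$ by adding a node $u\in V_{train}\setminus S_i$ that maximizes $Q_\triangle(u|S_i)$. For completeness, we include the classical argument of [8].

**COROLLARY 1.** *If $S^*$ is optimal, then $Q(S_B)\ge(1-1/e)\,Q(S^*)$.*

PROOF. Theorem 2, Theorem 3 and the greedy choice give, in that order,

$$Q(S^*)-Q(S_i)\le Q(S_i\cup S^*)-Q(S_i)\le\sum_{u\in S^*\setminus S_i}Q_\triangle(u|S_i)\le B\,\bigl(Q(S_{i+1})-Q(S_i)\bigr).$$

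Thus $Q(S^*)-Q(S_{i+1})\le(1-1/B)(Q(S^*)-Q(S_i))$. Since $Q(\emptyset)=0$, the final gap is at most $(1-1/B)^BQ(S^*)\le Q(S^*)/e$. □

Early termination [1, 5, 7] keeps this guarantee. By Theorem 3, a gain computed in an earlier round bounds the current gain from above, so a node of maximum gain is still selected.

The corollary concerns exact gains, which Equation 4 in Appendix A gives in closed form. As printed, Algorithm 2 of [1] credits 1 to a node that becomes directly involved, whereas the exact increase of its score is $1-I_v(SIM_v(S))$.

## 5 COMPARISON

**Monotonicity and submodularity.** Besides the proof in [1], we compare with the shortest route we know through standard closure rules. That route writes the score of $v$ as

$$\min\bigl\{1,\ \mathbf 1[v\in\delta_k(S)]+I_v(SIM_v(S))\bigr\}.$$

It shows that the indicator and $SIM_v$ are monotone submodular, checks that $I_v$ is concave on $[0,\infty)$, and applies the composition rule of [6] twice. One application suffices if $v$ is given infinite weight for itself and a limit is taken. This route is brief when its ingredients are quoted, but they are essentially Lemmas 1–5 of [1]. The route through [11] likewise needs a general theorem and a Lipschitz estimate, followed by a transfer from $q_v$ to $q_v\circ\delta_k$.

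Table 1 lists what each self-contained proof must establish. Ours has no intermediate submodularity statement. It gains this economy by using the particular function $I_v$ that defines AIM, whereas the concavity arguments would also apply to other choices of $I_v$.

**Table 1: Ingredients of the proofs of Theorems 2 and 3**

| Effect | Proof in [1] | Closure rules | This paper |
|---|---|---|---|
| Overlap | Lemmas 1–4 | Coverage is submodular | $\delta_k(u)\setminus\delta_k(S)$ shrinks |
| Nonlinearity | Decreasing gradient, Lemma 5 | Concavity, composition theorem | Subtraction formula |
| Switch to full credit | Two partition arguments | Truncation or a limit | Substituting $q_v=1$ |

**Hardness.** The reduction in [1] builds a directed bipartite graph, restricts the training set to one side, and sets $t=0$ to remove indirect involvement. Our proof of Theorem 1 needs none of these steps, and it also covers the positive thresholds used in the experiments of [1].

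## 6 CONCLUSION

The score of a node in AIM obeys the subtraction law of $\tanh$, whether the node is involved directly or indirectly. Its marginal gain is therefore a product of two nonnegative, non-increasing factors, which gives monotonicity, submodularity and the greedy guarantee. The strict bound $\tanh<1$ gives NP-hardness. It remains to determine what greedy selection can guarantee when only a small share of the similarities is negative.

## A PROOF OF THEOREM 2 AND THEOREM 3

PROOF. The weights are nonnegative, and $\tanh$ is increasing from $[0,\infty)$ to $[0,1)$. Hence $q_v(A)$ lies in $[0,1]$ and is non-decreasing in $A$. For $A\subseteq C\subseteq V$,

$$q_v(C)-q_v(A)=q_v(C\setminus A)\,\bigl(1-q_v(A)\,q_v(C)\bigr).\tag{3}$$

Indeed, both sides are $0$ if $v\in A$, and both are $1-q_v(A)$ if $v\in C\setminus A$. If $v\notin C$, this is the formula $\tanh\beta-\tanh\alpha=\tanh(\beta-\alpha)(1-\tanh\alpha\tanh\beta)$ with $\alpha=w_v(A)$ and $\beta=w_v(C)$, since $\beta-\alpha=w_v(C\setminus A)$.

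Take $A=\delta_k(S)$ and $C=\delta_k(S\cup\{u\})$, and sum over $v$. By Equation 2,

$$Q_\triangle(u|S)=\sum_{v\in V}q_v\bigl(\delta_k(u)\setminus\delta_k(S)\bigr)\cdot\Bigl(1-q_v\bigl(\delta_k(S)\bigr)\,q_v\bigl(\delta_k(S\cup\{u\})\bigr)\Bigr).\tag{4}$$

Both factors of each term are nonnegative, so adding a seed never lowers $Q$. This proves Theorem 2.

As $S$ grows, the set in the first factor shrinks and the two sets in the second factor grow, so neither factor increases. This proves Theorem 3. □

## B SCOPE OF THE THEOREMS

### B.1 Hardness for Every Radius and Both Conventions

**PROPOSITION 1.** *Theorem 1 holds for every fixed $k\ge1$, whether or not $\delta_k(s)$ contains $s$.*

PROOF. We adapt the textbook reduction from covering to domination. Vertex Cover asks whether a graph $(U,L)$ has a set of at most $B$ nodes meeting every edge. It is NP-complete [4], and we may assume $2\le B\le|U|$.

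Make $U$ a clique and put $V_{train}=U$. For each $e\in L$, add a path of $k$ new nodes and join its first node to both ends of $e$. Give all nodes the same nonzero feature. The last node of this path is at distance $k$ from the ends of $e$ and at distance $k+1$ from the other nodes of $U$. So every $S\subseteq U$ with $\delta_k(S)=V$ is a vertex cover.

Conversely, extend a vertex cover of size at most $B$ to a set $S\subseteq U$ of size exactly $B$. It reaches every path node within $k$ hops. Since $B\ge2$, every node of $U$ is adjacent to a seed other than itself. Thus $\delta_k(S)=V$ under either convention.

As before, $Q(S)\le|V|$ with equality exactly when $\delta_k(S)=V$, so an optimal seed set decides the instance. □

### B.2 Nonnegative Similarities Are Needed

**PROPOSITION 2.** *Let $k=1$, let $\mathcal H(v)$ be the neighbors of $v$, and let $c_v$ be given by Equation 1 with any $t\in(0,1)$. If negative cosine similarities are allowed, there is a tree on which $Q$ is neither monotone nor submodular.*

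PROOF. Put $\tau=\tanh(\operatorname{artanh}(t)/10)>0$ and choose an integer $m>3/\tau$. Join a center $r$ to two leaves $u,u'$ and to nodes $v_1,\dots,v_m$. Attach eleven further leaves to each $v_i$. Give $r,u,u'$ the one-dimensional feature $-1$, and all other nodes the feature $+1$.

Each $v_i$ has similarity $-1$ to $r$ and total similarity $10$. For the seed set $\{u\}$, each $v_i$ therefore scores $-\tau$, its leaves score $0$, and $r,u,u'$ score at most $1$ each. Hence

$$Q(\{u\})\le3-m\tau<0=Q(\emptyset),$$

and monotonicity fails.

When $u$ is added to $\{u'\}$, only $u$ can become directly involved, and its sole neighbor $r$ is directly involved already. No score decreases, so $Q_\triangle(u|\{u'\})\ge0>Q_\triangle(u|\emptyset)$, and submodularity fails. □
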